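# Entanglement cost from interpolated negativity

Claude

*Autonomous unpublished manuscript*

## Abstract

Entanglement cost and distillable entanglement are many-copy rates, and the standard measures that lie between them are hard to evaluate. We construct a single-copy measure that lies between them for every finite-dimensional bipartite state, under both LOCC and PPT operations. It can be computed to additive error $\varepsilon$ in time polynomial in the dimension and $1/\varepsilon$. The measure is the derivative of the complex interpolation norm between the trace norm and the trace norm of the partial transpose. It is additive, convex, monogamous and asymptotically continuous. It equals the entropy of entanglement on pure states and vanishes exactly on PPT states. For every dephased Bell pair, we evaluate it in elliptic integrals and show that it equals the PPT entanglement cost with vanishing error. We also determine this cost for Werner states of local dimension $d\ge3$ and antisymmetric weight at least $\frac12+\frac3{2d}-\frac2{d^3}$. Finally, we show that every mixed entangled isotropic or two-qubit Bell-diagonal state is irreversible under PPT operations.

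## 1 Introduction

The entanglement cost of a bipartite state is the number of Bell pairs per copy consumed in preparing many copies of it. Under local operations and classical communication (LOCC), it is the regularized entanglement of formation [1]. A lower bound must therefore control preparations that act on all copies at once. Fang [2] did this for two-qubit Bell-diagonal states and, up to a small gap, for isotropic states. The cost has since been identified with the entanglement of formation for all two-qubit [3] and qubit–qudit states [4]. For a general state, one would like a single-copy quantity that is easy to compute and still behaves like an asymptotic rate. The logarithmic negativity is easy to compute [5], but it can exceed the cost even for pure states. Squashed entanglement is additive, monogamous and asymptotically continuous [6], but computing it is NP-hard [7].

We construct a measure with both advantages. The qudit bound in Ref. [2] interpolates a multiplicative norm and differentiates at the endpoint. We apply this procedure to the trace norm of the partial transpose. The resulting *interpolated negativity* is additive, monogamous and asymptotically continuous, and it lies between distillable entanglement and entanglement cost in every finite dimension (Theorem 1). These bounds persist under operations that completely preserve positivity of the partial transpose (PPT operations). One semidefinite program of polynomial size approximates the measure (Theorem 5). We are not aware of another measure that combines these properties. Like the negativity, it does not detect PPT entangled states.

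The lower bound can be exact for mixed states. The zero-error PPT cost has a single-letter formula [8], but for the usual vanishing-error cost, recent work gives only bounds even for isotropic and Werner states [9]. We show that our measure is the vanishing-error PPT cost of every dephased Bell pair (Theorem 7). We also determine that cost for a range of Werner states that approaches the whole entangled range as $d$ grows (Theorem 10). For mixed entangled isotropic states, we prove that it strictly exceeds the Rains bound (Theorem 11). Hence every mixed entangled two-qubit Bell-diagonal state is irreversible under PPT operations, although PPT operations prepare it more cheaply than LOCC (Corollary 12).

Earlier computable lower bounds on the cost, and examples of PPT irreversibility, appear in Refs. [10–12]. Monotones for catalytic PPT transformations are studied in Ref. [13], and the gap between PPT distillation and the Rains bound in Refs. [14, 15]. Differentiating an interpolation scale is a classical idea [16], and Lemma 4 uses the endpoint limit of Hirschman's inequality as in Ref. [17]. The optimization in Section 4 is a close relative of the channel bound for binary codes of Alrabiah and Guruswami [18]. Salmon [19] identified that bound with the exponent of Delsarte's linear program, using an obstacle problem. Our cost is $1/2$ at error rate $1/2-1/\pi$, which is his half-rate point, and we expect the two curves to coincide. What we claim as new there is the identification with an entanglement cost. Our proofs do not use these coding results.

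## 2 Preliminaries

**Notation.** Hilbert spaces have finite dimension, and $\|\cdot\|_p$ is the Schatten norm. The symbol $\Gamma$ denotes transposition of Bob's system, and $d\ge2$ is the smaller local dimension. We use
$$
\operatorname{Tr}(X^\Gamma Y^\Gamma)=\operatorname{Tr}(XY),\qquad \|Y^\Gamma\|_1\le d\,\|Y\|_1 .
$$
The function $\log$, the von Neumann entropy $S$ and the binary entropy $h_2$ are in base two. Wootters' function is $W(c):=h_2\big((1+\sqrt{1-c^2})/2\big)$.

**States.** Let $\Phi^{(M)}$ be the standard maximally entangled state of Schmidt rank $M$, and let $\Phi_\pm$ project onto $(|00\rangle\pm|11\rangle)/\sqrt2$. With $\mathbb F$ the swap, the dephased Bell pairs, isotropic states and Werner states are
$$
\rho_c:=\tfrac{1+c}2\Phi_++\tfrac{1-c}2\Phi_-,\qquad
\iota_f:=f\Phi^{(d)}+(1-f)\frac{I-\Phi^{(d)}}{d^2-1},\qquad
w_p:=p\frac{I-\mathbb F}{d(d-1)}+(1-p)\frac{I+\mathbb F}{d(d+1)},
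$$
where $c,f,p\in[0,1]$. The state $\iota_f$ is separable exactly when $f\le1/d$.

**Entanglement cost.** A completely positive map $\Lambda$ is PPT if $\Gamma\circ\Lambda\circ\Gamma$ is completely positive. We write $E_{\rm D},E_{\rm C}$ for the distillable entanglement and entanglement cost under LOCC, with vanishing trace-norm error. The corresponding rates under PPT channels satisfy $E_{\rm D}\le E_{\rm D}^{\rm PPT}$ and $E_{\rm C}^{\rm PPT}\le E_{\rm C}$.

If a PPT channel maps $\Phi^{(M)}$ to $\omega$, then $\|\omega^\Gamma\|_1\le M$. Conversely, such a channel exists whenever some operator $G$ satisfies [20]
$$
-G\le\omega^\Gamma\le G,\qquad G^\Gamma\ge0,\qquad M\ge\operatorname{Tr}G+1. \tag{1}
$$
The channel tests for $\Phi^{(M)}$, outputs $\omega$ on success, and outputs $G^\Gamma/\operatorname{Tr}G$ otherwise.

**Complex interpolation.** Consider the strip $0<\operatorname{Re}z<1$ with boundary lines $L_j:=j+i\mathbb R$. The harmonic measure $\nu_\theta$ of a point $\theta\in(0,1)$ has density
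$$
\frac{\sin\pi\theta}{2\,[\cosh\pi t-(-1)^j\cos\pi\theta]}\quad\text{at }j+it. \tag{2}
$$
Its masses on $L_0$ and $L_1$ are $1-\theta$ and $\theta$. A *family* is a bounded analytic matrix function on the strip, with boundary values defined almost everywhere. Put
$$
\|Y\|_{[\theta]}:=\min\big\{N:\ F(\theta)=Y,\ \ \|F\|_1\le N\text{ on }L_0,\ \ \|F^\Gamma\|_1\le N\text{ on }L_1\big\}, \tag{3}
$$
where $F$ ranges over families. This is Calderón's interpolation norm. The minimum is attained by weak-$*$ compactness, and we call a minimizer *extremal*.

Let $\|X\|^*_{[\theta]}$ be the dual norm for the pairing $\operatorname{Tr}(XY)$. The duality theorem [21, Corollary 4.5.2] says that it is given by Eq. (3) with $\|\cdot\|_\infty$ in place of $\|\cdot\|_1$. Pairing any family $F$ with an extremal dual family and using the Poisson formula gives
$$
\|F(\theta)\|_{[\theta]}\le\int_{L_0}\|F\|_1\,d\nu_\theta+\int_{L_1}\|F^\Gamma\|_1\,d\nu_\theta . \tag{4}
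$$
The dual family $I$ and the families $e^{a(z-\theta)}Y$ give
$$
|\operatorname{Tr}Y|\le\|Y\|_{[\theta]}\le\|Y\|_1^{1-\theta}\|Y^\Gamma\|_1^\theta\le d^\theta\|Y\|_1. \tag{5}
$$
Replacing $F(z)$ by $F(\bar z)^\dagger$ shows that the norm and its dual are invariant under adjoints.

We also use Sarason's factorization theorem [22], transported from the disc. Every family is a product $F=UV$ of two families of square matrices with
$$
\|U\|_2^2=\|V\|_2^2=\|F\|_1\quad\text{on }L_0\cup L_1. \tag{6}
$$

## 3 Entanglement cost for general states

We define the measure, prove its structural properties, and then show how to evaluate it.

### 3.1 A general lower bound

The interpolated negativity of a state $\rho$ is
$$
E_\star(\rho):=\lim_{\theta\downarrow0}\frac{\log\|\rho\|_{[\theta]}}\theta
=\lim_{\theta\downarrow0}\frac{\|\rho\|_{[\theta]}-1}{\theta\ln2}. \tag{7}
$$
The first limit exists by Lemma 2(a) below. The two limits agree because $1\le\|\rho\|_{[\theta]}\le d^\theta$.

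> **Theorem 1 (Interpolated negativity).** Every finite-dimensional bipartite state satisfies
> $$E_{\rm D}(\rho)\le E_{\rm D}^{\rm PPT}(\rho)\le E_\star(\rho)\le E_{\rm C}^{\rm PPT}(\rho)\le E_{\rm C}(\rho). \tag{8}$$
> Moreover, $E_\star$ has the following properties.
>
> (i) *Additivity:* $E_\star(\rho\otimes\sigma)=E_\star(\rho)+E_\star(\sigma)$.
>
> (ii) *Monotonicity:* $E_\star$ is convex and does not increase on average under PPT instruments.
>
> (iii) *Asymptotic continuity:* $|E_\star(\rho)-E_\star(\sigma)|\le15\,\|\rho-\sigma\|_1^{1/2}\log d$.
>
> (iv) *Monogamy:* $E_\star(\rho_{A:BC})\ge E_\star(\rho_{A:B})+E_\star(\rho_{A:C})$.
>
> (v) *Normalization:* $E_\star(\psi)=S(\psi_A)$ for pure $\psi$, and $E_\star(\rho)=0$ if and only if $\rho^\Gamma\ge0$.

Additivity and monotonicity come from the two endpoint norms. The main difficulty is continuity. The estimate supplied by Eq. (5) diverges after division by $\theta$, and Lemma 3 removes this divergence.

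> **Lemma 2 (Properties of the norm).** Let $0<\theta<1$.
>
> (a) For a state $\rho$, the quantity $\theta^{-1}\log\|\rho\|_{[\theta]}$ is nondecreasing in $\theta$.
>
> (b) $\|Y\otimes Y'\|_{[\theta]}=\|Y\|_{[\theta]}\|Y'\|_{[\theta]}$.
>
> (c) Every PPT instrument $\{\Lambda_j\}$ satisfies $\sum_j\|\Lambda_j(Y)\|_{[\theta]}\le\|Y\|_{[\theta]}$.
>
> (d) For the cuts $A:BC$, $A:B$ and $A:C$, respectively, $\|X_{AB}Z_{AC}\|^*_{[\theta]}\le\|X_{AB}\|^*_{[\theta]}\|Z_{AC}\|^*_{[\theta]}$.

*Proof.* (a) Let $X$ be a dual family with boundary bound one. Its vertical translates show that $\|X(\theta+it)\|^*_{[\theta]}\le1$. Thus $|\operatorname{Tr}\rho X(z)|$ is at most $1$ on $L_0$ and at most $\|\rho\|_{[\theta]}$ on $\operatorname{Re}z=\theta$. The three-lines theorem and duality give $\|\rho\|_{[s\theta]}\le\|\rho\|_{[\theta]}^s$ for $0<s<1$.

(b) Tensor products of extremal families show that both the norm and its dual are submultiplicative. The dual inequality gives the reverse inequality for the norm.

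(c) The map $\bigoplus_j\Lambda_j$ and its conjugate by $\Gamma$ are channels, so both contract the trace norm. Take $F$ extremal for $Y$, apply Eq. (4) to each $\Lambda_j(F)$, and sum.

(d) Expanding in product operators gives $(X_{AB}Z_{AC})^{\Gamma_{BC}}=X_{AB}^{\Gamma_B}Z_{AC}^{\Gamma_C}$. The product of two extremal dual families therefore has the required bound on both lines. ∎

> **Lemma 3 (Stability near the endpoint).** Let $Y$ be Hermitian with unit trace, and let $\rho$ be a state. Put $N:=\|Y\|_{[\theta]}$ and $r:=\|\rho-Y\|_1^{1/2}$. Then
> $$\|\rho\|_{[\theta]}\le N+r\Big[N-1+4\theta d^{3\theta/2}\sqrt N+(1+r)(d^{3\theta}-1)\Big]. \tag{9}$$

*Proof.* Factor an extremal family for $Y$ as $F=UV$ using Eq. (6). Then $\|U\|_2^2$ and $\|V\|_2^2$ are at most $N$ on $L_0$ and at most $dN$ on $L_1$. Define matrices $m,e$ by $U(\theta)=m+e$ and $V(\theta)^\dagger=m-e$.

We perturb both factors by a term that is small on $L_1$. For an arbitrary matrix $v$, put
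$$
F_v(z):=\big(U(z)+g(z)v\big)\big(V(z)+g(z)v^\dagger\big),\qquad g(z):=d^{3(\theta-z)/2}.
$$
The Hermitian part of $F_v(\theta)$ is
$$
Y_v:=(m+v)(m+v)^\dagger-ee^\dagger .
$$
In particular, $Y_0=Y$. Invariance under adjoints gives $\|Y_v\|_{[\theta]}\le\|F_v(\theta)\|_{[\theta]}$.

On $L_0$, Hölder's inequality gives
$$
\|F_v\|_1\le\tfrac12\|U+gv\|_2^2+\tfrac12\|V+gv^\dagger\|_2^2\le N+\ell_z(v)+d^{3\theta}\|v\|_2^2,
$$
where the cross term $\ell_z$ is real-linear in $v$. On $L_1$,
$$
\|F_v^\Gamma\|_1\le N+d\,\|F_v-F\|_1\le N+2d^{3\theta/2}\sqrt N\,\|v\|_2+d^{3\theta}\|v\|_2^2 .
$$
Insert these estimates in Eq. (4), recalling that $L_1$ has mass $\theta$. Then subtract
$$
\operatorname{Tr}Y_v=1+2\operatorname{Re}\operatorname{Tr}(m^\dagger v)+\|v\|_2^2 .
$$
With $b:=2\theta d^{3\theta/2}\sqrt N$, we obtain a real-linear functional $\ell$ such that, for every $v$,
$$
0\le\|Y_v\|_{[\theta]}-\operatorname{Tr}Y_v\le N-1+\ell(v)+b\|v\|_2+(d^{3\theta}-1)\|v\|_2^2. \tag{10}
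$$
The left inequality is Eq. (5). It controls the unknown linear term, because applying Eq. (10) to $-v/\|v\|_2$ yields
$$
\ell(v)\le\big(N-1+b+d^{3\theta}-1\big)\|v\|_2. \tag{11}
$$

Finally, $mm^\dagger=Y+ee^\dagger$, so $m=(Y+ee^\dagger)^{1/2}u$ for a unitary $u$. Choose
$$
v:=\big[(\rho+ee^\dagger)^{1/2}-(Y+ee^\dagger)^{1/2}\big]u .
$$
Then $Y_v=\rho$. The Powers–Størmer inequality [23], $\|\sqrt P-\sqrt Q\|_2^2\le\|P-Q\|_1$ for $P,Q\ge0$, gives $\|v\|_2\le r$. Equations (10) and (11) now prove Eq. (9). ∎

The next lemma turns explicit analytic functions into lower bounds. Put $\beta(t):=\frac\pi4\operatorname{sech}^2(\pi t/2)$, a probability density.

> **Lemma 4 (Analytic witnesses).** Let $X$ be a family, or more generally a matrix function in the Hardy space $H^1$ of the strip. Suppose that $X$ is analytic at $0$, that $\operatorname{Tr}\rho X(0)=1$, and that $\|X\|_\infty\le1$ on $L_0$. If the integral converges absolutely, then
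> $$(\ln2)E_\star(\rho)\ge\operatorname{Re}\operatorname{Tr}\rho X'(0)-\int_{\mathbb R}\beta(t)\ln\|X(1+it)^\Gamma\|_\infty\,dt. \tag{12}$$

*Proof.* Let $F$ be extremal for $\rho$ at $\theta$. Jensen's inequality for the $H^1$ function $\operatorname{Tr}(FX)$ gives
$$
\ln|\operatorname{Tr}\rho X(\theta)|\le\ln\|\rho\|_{[\theta]}+\int_{L_1}\ln\|X^\Gamma\|_\infty\,d\nu_\theta .
$$
By Eq. (2), the density of $\nu_\theta/\theta$ on $L_1$ tends to $\beta$, and it is at most $2\beta$ for $\theta\le1/2$. Divide by $\theta$ and use dominated convergence. ∎

*Proof of Theorem 1.* Additivity follows from Lemma 2(b). The triangle inequality and Lemma 2(c), inserted in the second limit in Eq. (7), give (ii).

For (iii), take $Y=\sigma$ in Lemma 3, so that $N\le d^\theta$ and $r\le\sqrt2$. Letting $\theta\downarrow0$ gives
$$
(\ln2)\,[E_\star(\rho)-E_\star(\sigma)]\le r\,\big[4+(4+3\sqrt2)\ln d\big]\le15\,r\ln d .
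$$
Exchanging the two states proves (iii).

By continuity, it suffices to prove (iv) for $\rho_{ABC}>0$. Choose a Hermitian $X$ on $AB$ with $\|X\|^*_{[\theta]}\le1$ and $\operatorname{Tr}\rho_{AB}X=\|\rho_{AB}\|_{[\theta]}$. Equation (5) implies
$$
d^\theta I-X\ge0,\qquad \operatorname{Tr}\rho_{AB}(d^\theta I-X)\le d^\theta-1 .
$$
Since $\rho_{AB}$ is fixed and positive definite, $\|X-I\|_\infty=O(\theta)$. Choose $Z$ on $AC$ in the same way. Then $XZ=X+Z-I+O(\theta^2)$, and Lemma 2(d) gives
$$
\|\rho_{A:BC}\|_{[\theta]}\ge|\operatorname{Tr}\rho XZ|\ge\|\rho_{AB}\|_{[\theta]}+\|\rho_{AC}\|_{[\theta]}-1-O(\theta^2).
$$
This proves (iv).

We next prove Eq. (8). Equation (5) and the dual family $M^z\Phi^{(M)}$ give $\|\Phi^{(M)}\|_{[\theta]}=M^\theta$, so $E_\star(\Phi^{(M)})=\log M$. If a PPT channel prepares $\rho^{\otimes n}$ from $\Phi^{(M)}$ with trace-norm error $\varepsilon$, then (i)–(iii) give
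$$
\log M\ge nE_\star(\rho)-15\sqrt\varepsilon\,n\log d .
$$
If it distills $\Phi^{(M)}$ from $\rho^{\otimes n}$ with that error, they give $nE_\star(\rho)\ge(1-15\sqrt\varepsilon)\log M$. Dividing by $n$ and letting the error vanish proves Eq. (8).

For pure states, both ends of Eq. (8) equal $S(\psi_A)$ [24]. For PPT states, Eq. (5) gives $E_\star=0$. Otherwise, let $P$ project onto the negative part of $\rho^\Gamma$, and take
$$
X(z):=\exp\big(-s\tan(\pi z/4)\,P^\Gamma\big),\qquad s>0 .
$$
This family is unitary on $L_0$. On $L_1$, the tangent has modulus one and nonnegative real part, so $\|X^\Gamma\|_\infty\le1+O(s^2)$. Lemma 4 gives
$$
(\ln2)E_\star(\rho)\ge\frac{\pi s}4|\operatorname{Tr}P\rho^\Gamma|-O(s^2),
$$
which is positive for small $s$. ∎

Properties (ii) and (iv) also give strong superadditivity: $E_\star(\rho_{AA':BB'})\ge E_\star(\rho_{A:B})+E_\star(\rho_{A':B'})$.

### 3.2 Efficient evaluation of the bound

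> **Theorem 5 (Polynomial-time evaluation).** For a state $\rho$ of total dimension $D$ and $0<\varepsilon<1$, one semidefinite program of size $\operatorname{poly}(D,1/\varepsilon)$ determines $E_\star(\rho)$ to additive error $\varepsilon$. For rational input, the running time is polynomial in the input length and $1/\varepsilon$.

We first bound the rate of convergence in Eq. (7), and then discretize the interpolation norm.

> **Lemma 6 (Convergence rate).** There are absolute constants $\tau_0,C>0$ such that, for every state $\rho$ and $0<\theta\ln d\le\tau_0$,
> $$0\le\frac{\|\rho\|_{[\theta]}-1}{\theta\ln2}-E_\star(\rho)\le C(\theta\ln d)^{1/4}\log d .$$

*Proof.* The lower bound follows from Lemma 2(a). For the upper bound, we compare $\theta$ with $2\theta$. Put $\tau:=\theta\ln d$ and $N:=\|\rho\|_{[\theta]}\le e^\tau$. All implied constants below are absolute. Equation (2) gives
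$$
\nu_{2\theta}\le\kappa\,\nu_\theta,\qquad \kappa:=\frac{\tan\pi\theta}{\tan(\pi\theta/2)}=2+O(\theta^2). \tag{13}
$$

Let $F$ be extremal for $\rho$ at $\theta$. Averaging with $F(\bar z)^\dagger$, we may assume that it is Hermitian on the real axis. The function $f:=\operatorname{Tr}F/N$ is bounded by one, and $f(\theta)=1/N$. Applying Eq. (13) to the nonnegative harmonic function $1-\operatorname{Re}f$ gives $f(2\theta)\ge1-\kappa(1-1/N)$. Hence $Y:=F(2\theta)/\operatorname{Tr}F(2\theta)$ satisfies
$$
\|Y\|_{[2\theta]}\le1/f(2\theta)\le1+2(N-1)+O(\tau^2).
$$

To compare $Y$ with $\rho$, factor $d^{-z}F/N=UV$ with $\|U\|_2,\|V\|_2\le1$. Taking the trace at $\theta$ shows that $\|U(\theta)\|_2\ge e^{-2\tau}$. Therefore
$$
\|U(2\theta)-U(\theta)\|_2^2\le\kappa\int\|U-U(\theta)\|_2^2\,d\nu_\theta\le\kappa(1-e^{-4\tau}).
$$
The same estimate holds for $V$. Multiplying the factors and normalizing the traces gives $\|Y-\rho\|_1=O(\sqrt\tau)$. Lemma 3 at $2\theta$ now yields
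$$
\frac{\|\rho\|_{[2\theta]}-1}{2\theta}\le\frac{\|\rho\|_{[\theta]}-1}\theta+O(\tau^{1/4}\ln d).
$$
Apply this at $\theta/2,\theta/4,\dots$ and sum the geometric series. ∎

*Proof of Theorem 5.* By Lemma 6, it suffices to compute $\|\rho\|_{[\theta]}$ to error $\theta\varepsilon/4$ for one $\theta\le1/2$ with $d^\theta\le2$ and $1/\theta=\operatorname{poly}(\log d,1/\varepsilon)$. For integers $T,L,J$, consider
$$
X(z)=\sum_{|j|<L}X_j\,e^{2\pi jz/T}.
$$
Maximize $\operatorname{Re}\operatorname{Tr}\rho X(\theta)$ subject to $\|X(it)\|_\infty\le1$ and $\|X(1+it)^\Gamma\|_\infty\le1$ at $J$ equally spaced points $t\in[0,T)$. This is a semidefinite program.

By Bernstein's inequality, a feasible $X$ has boundary bound at most $(1-\pi L/J)^{-1}$ on both lines. The value of the program is therefore at most $\|\rho\|_{[\theta]}+O(L/J)$.

Conversely, take a dual family $Z$ with boundary bound one and $\operatorname{Tr}\rho Z(\theta)=\|\rho\|_{[\theta]}$. Periodize it by
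$$
\widetilde Z(z):=\sum_{l\in\mathbb Z}\phi(z-\theta+ilT)\,Z(z+ilT),\qquad
\phi(u):=\Big(\frac{\sinh(\pi u/T)}{\pi u/T}\Big)^2 .
$$
Then $\widetilde Z(\theta)=Z(\theta)$. For real $x,t$, the partial fraction expansion of $\coth$ gives
$$
\sum_l|\phi(x+it+ilT)|=\frac{\sinh(2\pi x/T)}{2\pi x/T}.
$$
Thus $\widetilde Z$ has boundary bound $1+O(T^{-2})$. Its Fejér mean of order $L$ has the required form and the same boundary bound.

Since $\|\widetilde Z\|_\infty=O(d)$ on the strip, Cauchy's estimate bounds its derivative on $\operatorname{Re}z=\theta$ by $O(d/\theta)$. The Fejér kernel has first absolute moment $O(T/\sqrt L)$. After rescaling, we obtain a feasible point with value at least
$$
\|\rho\|_{[\theta]}-O\Big(T^{-2}+\frac{dT}{\theta\sqrt L}\Big).
$$
Choosing $T$, $L$ and $J$ successively, each of polynomial size, gives the required accuracy.

The feasible set has $\|X_j\|_\infty=O(1)$ and contains a ball of radius $e^{-O(L)}$ about zero. The ellipsoid method therefore solves the program to this accuracy in polynomial time. ∎

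## 4 Entanglement cost for dephased Bell pairs

We now show that $E_\star$ is the exact PPT cost of $\rho_c$. For a modulus $0<k<1$, let $\mathbf K$ and $\mathbf E$ be the complete elliptic integrals of the first and second kind, and put $\mathbf K':=\mathbf K(\sqrt{1-k^2})$. Define
$$
c_+:=\frac{2\mathbf E}\pi,\qquad
c_-:=\frac{2[\mathbf E-(1-k^2)\mathbf K]}{\pi k},\qquad
g(k):=\frac14\log k+\frac{(1-k^2)\mathbf K\mathbf K'}{2\pi\ln2}.
$$
As $k$ varies, $c_-$ covers $(0,2/\pi)$ and $c_+$ covers $(2/\pi,1)$.

> **Theorem 7 (Exact PPT cost under dephasing).** For every $0<k<1$,
> $$E_{\rm C}^{\rm PPT}(\rho_{c_\pm})=E_\star(\rho_{c_\pm})=\tfrac12\pm g(k).$$
> At $c=0$, $2/\pi$ and $1$, both quantities equal $0$, $1/2$ and $1$, respectively.

The lower bound comes from Lemma 4. For the upper bound, we give a general preparation protocol and run it with fermionic Gaussian states.

> **Lemma 8 (A PPT preparation protocol).** Let $\sigma$ be a state and $\gamma$ a Hermitian unitary on an auxiliary space. Put $\bar\sigma:=(\sigma+\gamma\sigma\gamma)/2$ and $c:=\operatorname{Tr}(\sqrt\sigma\,\gamma\sqrt\sigma\,\gamma)$. Then
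> $$E_{\rm C}^{\rm PPT}(\rho_c)\le1+S(\sigma)-S(\bar\sigma).$$

*Proof.* Fix $\delta>0$. Let $\Pi$ project onto the eigenvalues of $\sigma^{\otimes n}$ that are at least $2^{-n(S(\sigma)+\delta)}$. Let $\bar\Pi$ project onto those of $\bar\sigma^{\otimes n}$ that are at most $2^{-n(S(\bar\sigma)-\delta)}$.

For $x\in\{0,1\}^n$, write $\gamma^x:=\bigotimes_i\gamma^{x_i}$. The projector $\bar\Pi$ commutes with every $\gamma^x$, so $\operatorname{Tr}\sigma^{\otimes n}\bar\Pi=\operatorname{Tr}\bar\sigma^{\otimes n}\bar\Pi\to1$. Also $\operatorname{Tr}\sigma^{\otimes n}\Pi\to1$. Hence the positive operator $R:=\bar\Pi\,\Pi\sqrt{\sigma^{\otimes n}}\,\bar\Pi$ satisfies $\|R-\sqrt{\sigma^{\otimes n}}\|_2\to0$.

Put $R_x:=\gamma^xR\gamma^x$ and
$$
\omega_n:=\frac1{2^n\|R\|_2^2}\sum_{x,y}\operatorname{Tr}(R_xR_y)\,|xx\rangle\langle yy| .
$$
Viewing $R_x$ as a vector, this state has a purification proportional to $\sum_x|xx\rangle\otimes R_x$. Replacing $R$ by $\sqrt{\sigma^{\otimes n}}$ gives a purification of $\rho_c^{\otimes n}$. Thus $\|\omega_n-\rho_c^{\otimes n}\|_1\to0$.

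The operator $G:=|\omega_n^\Gamma|$ is diagonal in the product basis, so Eq. (1) applies. Every coefficient $\operatorname{Tr}(R_xR_y)$ is nonnegative, and therefore
$$
\operatorname{Tr}G=\frac{2^n\|\bar R\|_2^2}{\|R\|_2^2},\qquad \bar R:=2^{-n}\sum_xR_x .
$$
The definition of $\Pi$ gives $0\le\bar R\le2^{n(S(\sigma)+\delta)/2}\,\bar\Pi\bar\sigma^{\otimes n}$. The definition of $\bar\Pi$ then gives $\|\bar R\|_2^2\le2^{n(S(\sigma)-S(\bar\sigma)+2\delta)}$. Let $n\to\infty$ and then $\delta\downarrow0$. ∎

> **Lemma 9 (Gaussian auxiliary states).** Let $\mu$ be a symmetric probability measure on $[-1,1]$ whose support consists of $m$ points $\lambda_j$. Let $\lambda_j'$ be the $m-1$ zeros of $y\mapsto\int(y-\lambda)^{-1}d\mu(\lambda)$. For $c:=\int\sqrt{1-\lambda^2}\,d\mu$,
> $$E_{\rm C}^{\rm PPT}(\rho_c)\le\frac12+\frac12\sum_{j=1}^mW\Big(\sqrt{1-\lambda_j^2}\Big)-\frac12\sum_{j=1}^{m-1}W\Big(\sqrt{1-\lambda_j'^2}\Big).$$

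*Proof.* Choose a real antisymmetric $m\times m$ matrix $C$ such that $iC$ has spectral measure $\mu$ at the first basis vector. Such a matrix is obtained by rotating the block normal form with eigenvalues $\lambda_j$. By Cramer's rule, deleting the first row and column of $iC$ leaves the eigenvalues $\lambda_j'$.

Let $\gamma_1,\dots,\gamma_m$ be independent anticommuting Pauli operators on $m$ qubits. Let $\sigma$ be their Gaussian state with covariance $C$ [25]. In the rotated generators $\gamma_j'$ that put $C$ in normal form, this state is
$$
\sigma=2^{-m}\prod_l\big(I+i\xi_l\,\gamma'_{2l-1}\gamma'_{2l}\big),
$$
where the $\xi_l$ are the positive numbers among the $\lambda_j$. This product formula gives
$$
S(\sigma)=m-\frac12\sum_j\Big[1-W\Big(\sqrt{1-\lambda_j^2}\Big)\Big],\qquad
\operatorname{Tr}(\sqrt\sigma\,\gamma_1\sqrt\sigma\,\gamma_1)=\big(\sqrt{I+C^2}\big)_{11}=c .
$$
By Wick's formula, the coefficients of $\sigma$ in even monomials of the $\gamma_j$ are principal Pfaffians of $C$, up to fixed factors. Averaging $\sigma$ with $\gamma_1\sigma\gamma_1$ deletes the monomials containing $\gamma_1$. Thus $\bar\sigma$ is Gaussian, with the first row and column of $C$ set to zero. Its entropy is given by the same formula with the $\lambda_j'$ in place of the $\lambda_j$. Apply Lemma 8. ∎

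*Proof of Theorem 7.* Put $\eta:=\pi\mathbf K'/(2\mathbf K)$, $a_+:=1$ and $a_-:=k$. Introduce the interlacing lattices
$$
\mathcal L_+:=2\eta\mathbb Z,\qquad \mathcal L_-:=\eta+2\eta\mathbb Z,
$$
and set $s_\pm:=\sum_{x\in\mathcal L_\pm}\operatorname{sech}^2x$. Appendix A proves the identities
$$
\eta\sum_{x\in\mathcal L_\pm}\operatorname{sech}x=a_\pm\mathbf K',\qquad \eta s_\pm=a_\pm\mathbf K'c_\pm, \tag{14}
$$
$$
(\ln2)\,g(k)=\frac14\ln k+\frac\eta4(s_+-s_-)=\frac{\ln2}2\sum_{j\in\mathbb Z}(-1)^jW(\operatorname{sech}j\eta), \tag{15}
$$
$$
\int_{\mathbb R}\beta(t)\ln|\operatorname{sn}(\mathbf K't)|\,dt=-\frac12\ln k-\frac\eta2(s_++s_-). \tag{16}
$$
Here $\operatorname{sn}$, $\operatorname{cn}$ and $\operatorname{dn}$ are the Jacobi functions of modulus $k$.

For the lower bound, put $u:=i\mathbf K'z$ and
$$
\zeta_+:=\operatorname{cn}u+i\operatorname{sn}u,\qquad \zeta_-:=\operatorname{dn}u+ik\operatorname{sn}u .
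$$
Fix a sign and abbreviate $\zeta=\zeta_\pm$ and $a=a_\pm$. We have $\zeta-\zeta^{-1}=2ia\operatorname{sn}u$. The function $\zeta$ has no zero or pole for $0\le\operatorname{Re}z<1$, and it has modulus one on $L_0$. On $L_1$, the identity $\operatorname{sn}(x+i\mathbf K')=1/(k\operatorname{sn}x)$ shows that $a\operatorname{sn}u$ is real with modulus at least one. Hence $\zeta$ is imaginary there.

Take the square root equal to one at $z=0$, and set
$$
X(z):=\zeta^{-1/2}\Phi_++\zeta^{1/2}\Phi_- .
$$
This function is periodic, and its only singularities are inverse square roots on $L_1$. It therefore belongs to $H^1$. It satisfies $\|X\|_\infty=1$ on $L_0$, $\operatorname{Tr}\rho_cX(0)=1$ and $\operatorname{Tr}\rho_cX'(0)=a\mathbf K'c/2$. On $L_1$,
$$
\|X(1+it)^\Gamma\|_\infty^2=\frac14\max_\pm\big|\zeta^{-1/2}\pm\zeta^{1/2}\big|^2=\frac{|\zeta-\zeta^{-1}|}4=\frac a{2k|\operatorname{sn}(\mathbf K't)|}.
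$$
Lemma 4 and Eq. (16) give the affine bound
$$
(\ln2)E_\star(\rho_c)\ge\frac{a_\pm\mathbf K'c}2+\frac{\ln2}2\pm\frac{\ln k}4-\frac\eta4(s_++s_-).
$$
At $c=c_\pm$, Eqs. (14) and (15) turn this into $E_\star(\rho_{c_\pm})\ge\frac12\pm g(k)$.

For the upper bound, apply Lemma 9 to
$$
\mu_N\propto\sum_{x\in\mathcal L_\pm,\ |x|\le N}\operatorname{sech}(x)\,\delta_{\tanh x}.
$$
This choice is suggested by the equally spaced entanglement spectrum of the transverse-field Ising chain [26]. By Eq. (14), the corresponding value of $c$ tends to $c_\pm$. It is at least $c_\pm$, because truncation removes the smallest values of $\operatorname{sech}x$. Local dephasing lowers $c$, so each resulting bound applies to $\rho_{c_\pm}$.

The Cauchy transform of $\mu_N$ at $\tanh y$ is a positive multiple of
$$
\sum_{x\in\mathcal L_\pm,\ |x|\le N}\frac1{\sinh(y-x)} .
$$
This sum strictly decreases between consecutive lattice points and has one zero in each gap. The untruncated sum is also strictly decreasing there, and it vanishes at the midpoints by symmetry. Each zero therefore converges to the corresponding point of $\mathcal L_\mp$. Since $W(\operatorname{sech}x)$ decays exponentially, dominated convergence and Eq. (15) give
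$$
E_{\rm C}^{\rm PPT}(\rho_{c_\pm})\le\frac12+\frac12\sum_{x\in\mathcal L_\pm}W(\operatorname{sech}x)-\frac12\sum_{x\in\mathcal L_\mp}W(\operatorname{sech}x)=\frac12\pm g(k).
$$
Equation (8) matches the two bounds.

As $k\uparrow1$, we have $c_\pm\to2/\pi$ and $g(k)\to0$, so monotonicity in $c$ settles $c=2/\pi$. The cases $c=0,1$ are a separable state and a Bell pair. ∎

## 5 Entanglement cost for Werner and isotropic states

For these states we work directly with the generating polynomial of a preparation. Suppose that PPT channels map $\Phi^{(M_n)}$ to $\omega_n$, with $\|\omega_n-\rho^{\otimes n}\|_1\to0$. For every matrix $X$,
$$
|\operatorname{Tr}\omega_nX^{\otimes n}|\le\min\big\{\|X\|_\infty^n,\ M_n\|X^\Gamma\|_\infty^n\big\}. \tag{17}
$$
For $X>0$, Jensen's inequality and convergence of the average one-pair marginal give
$$
\liminf_n\frac1n\ln\operatorname{Tr}\omega_nX^{\otimes n}\ge\operatorname{Tr}\rho\ln X. \tag{18}
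$$

### 5.1 Exact cost for Werner states

> **Theorem 10 (Werner states).** Let $d\ge3$ and $p_d:=\frac12+\frac3{2d}-\frac2{d^3}$. For $p_d\le p\le1$,
> $$E_{\rm C}^{\rm PPT}(w_p)=p\log\Big(1+\frac2d\Big)+(1-p)\log\Big(1-\frac2d\Big).$$

The right-hand side is the known regularized PPT relative entropy [27], and the case $p=1$ is due to Ref. [20]. The new part is achievability for $p<1$.

*Proof.* The operator $X=I-2\mathbb F/d$ is positive definite and has a unitary partial transpose. Equations (17) and (18) give the lower bound.

For the upper bound, let $\omega_{n,j}$ be the uniform mixture of products of $j$ antisymmetric and $n-j$ symmetric states. Let $\pi_l$ be the uniform mixture of products of $l$ copies of $\iota_1$ and $n-l$ copies of $\iota_0$. Direct partial transposition gives $\omega_{n,j}^\Gamma=\sum_lq_l\pi_l$, where
$$
\sum_lq_lu^l=\Big(\frac{d+1-u}d\Big)^j\Big(\frac{d-1+u}d\Big)^{n-j}.
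$$
For $|u|=r\ge1$, put
$$
s:=\frac{d-1+r}d,\qquad a:=\frac{|d+1-u|}{(d+2)s},\qquad b:=\frac{|d-1+u|}{(d-2)s}.
$$
Then $a\le1$. Since $p_d=(d-1)(d+2)^2/(2d^3)$ and $1-p_d=(d+1)(d-2)^2/(2d^3)$,
$$
p_da^2+(1-p_d)b^2=\frac{d^2-1+r^2}{(d-1+r)^2}\le1 .
$$
The weighted arithmetic–geometric mean inequality gives $a^{p_d}b^{1-p_d}\le1$. Together with $a\le1$, this implies $a^jb^{n-j}\le1$ whenever $j\ge p_dn$. Cauchy's estimate now yields
$$
|q_l|\le K_j\inf_{r\ge1}s^nr^{-l},\qquad K_j:=(1+2/d)^j(1-2/d)^{n-j}.
$$

The infimum is the Chernoff bound for a binomial variable with success probability $1/d$. By the method of types, it is at most $n+1$ times the weight of $\pi_l$ in the separable state $\iota_{f_l}^{\otimes n}$, where $f_l:=\min\{l/n,1/d\}$. Consequently, Eq. (1) holds for $\omega_{n,j}$ with
$$
G=(n+1)K_j\sum_{l=0}^n\iota_{f_l}^{\otimes n},\qquad \operatorname{Tr}G=(n+1)^2K_j .
$$
For $p>p_d$, the state $w_p^{\otimes n}$ is, up to vanishing error, a mixture of these states with $j=pn+O(n^{2/3})$. This proves the upper bound. The endpoint $p=p_d$ follows by letting $p\downarrow p_d$, since mixing with the separable state $w_0$ lowers $p$. ∎

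### 5.2 Isotropic states: comparison and irreversibility

For $f>1/d$, Rains' bound [28] states that
$$
E_{\rm D}^{\rm PPT}(\iota_f)\le R_d(f):=\log d-h_2(f)-(1-f)\log(d-1).
$$
For a two-qubit Bell-diagonal state with largest weight $f>1/2$, it gives the same upper bound $R_2(f)$.

> **Theorem 11 (Isotropic states).** For every $d\ge2$ and $1/d<f<1$, we have $E_{\rm C}^{\rm PPT}(\iota_f)>R_d(f)$.

*Proof.* Choose preparations with vanishing error and $\frac1n\ln M_n\to E:=(\ln2)E_{\rm C}^{\rm PPT}(\iota_f)$. Define the polynomial
$$
P_n(z):=\operatorname{Tr}\omega_n(zI+\Phi^{(d)})^{\otimes n}.
$$
Equation (17) gives
$$
|P_n(it)|\le\min\big\{(1+t^2)^{n/2},\ M_n(d^{-2}+t^2)^{n/2}\big\}.
$$
For $x>0$, the value $\ln P_n(x)$ is at most the Poisson integral of $\ln|P_n(it)|$ in the right half-plane. The Poisson integral of $\frac12\ln(d^{-2}+t^2)$ is $\ln(x+1/d)$. Combining these facts with Eq. (18) yields
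$$
f\ln(x+1)+(1-f)\ln x-\ln\Big(x+\frac1d\Big)
\le E-\int_{\mathbb R}\frac x{\pi(x^2+t^2)}\Big[E-\frac12\ln\frac{1+t^2}{d^{-2}+t^2}\Big]_+dt .
$$
At $x=(1-f)/(df-1)$, the left-hand side equals $(\ln2)R_d(f)>0$. Hence $E>0$. The integrand is then positive for large $|t|$, which proves the strict inequality. ∎

> **Corollary 12.** Let $\rho$ be a two-qubit Bell-diagonal state with largest weight $f\in(1/2,1)$. Then
> $$E_{\rm D}^{\rm PPT}(\rho)\le1-h_2(f)<E_{\rm C}^{\rm PPT}(\rho)<E_{\rm C}(\rho)=W(2f-1).$$

*Proof.* The final equality is Fang's theorem [2]. Twirling maps $\rho$ to $\iota_f$, so Theorem 11 gives the first strict inequality.

Put $c=2f-1$. Local unitaries realize every permutation of the Bell states, so a random local unitary maps $\rho_c$ to $\rho$. For $c<a<1$, apply Lemma 9 with total mass $c/a$ on $\pm\sqrt{1-a^2}$ and the remaining mass on $\pm1$. The zeros of the Cauchy transform are $0$ and $\pm\sqrt{1-a(a-c)}$. Thus
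$$
E_{\rm C}^{\rm PPT}(\rho)\le W(a)-W\big(\sqrt{a(a-c)}\big).
$$
As $a\downarrow c$, we have $W(a)-W(c)=O(a-c)$, whereas $W(\sqrt t)/t\to\infty$ as $t\downarrow0$. The bound is therefore smaller than $W(c)$ for $a$ close to $c$. ∎

## 6 Conclusion

Interpolating the negativity back to the trace norm gives an additive, monogamous and asymptotically continuous entanglement measure that can be approximated in polynomial time. For every finite-dimensional state, it bounds the cost from below and the distillable entanglement from above. It equals the PPT cost for pure states and dephased Bell pairs. We do not claim equality for general states, and the exact PPT cost remains open for mixed entangled isotropic states and for entangled Werner states with $p<p_d$.

The results also apply to channel simulation. A Pauli channel is implemented by teleportation through its Choi state, and applying the channel to half of a Bell pair returns that state. Its parallel simulation cost under PPT operations therefore equals the PPT cost of its Choi state. Theorem 7 thus gives this cost for every qubit dephasing channel. Corollary 12 shows that PPT operations strictly lower the cost of every Pauli channel that is neither unitary nor entanglement breaking.

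## Appendix A Calculations for the elliptic witness

We prove Eqs. (14)–(16) from standard series and products [29]. Put $q:=e^{-2\eta}$ and $\vartheta:=\pi u/(2\mathbf K)$.

### A.1 Lattice sums

The Fourier series of the Jacobi functions are
$$
\operatorname{dn}u=\frac\pi{2\mathbf K}\sum_{j\text{ even}}\frac{e^{ij\vartheta}}{\cosh j\eta},\qquad
k\operatorname{cn}u=\frac\pi{2\mathbf K}\sum_{j\text{ odd}}\frac{e^{ij\vartheta}}{\cosh j\eta}.
$$
Setting $u=0$ gives the first identity in Eq. (14). Parseval's identity, together with $\int_0^{\mathbf K}\operatorname{dn}^2u\,du=\mathbf E$ and $k^2\operatorname{cn}^2u=\operatorname{dn}^2u-(1-k^2)$, gives
$$
s_+=\frac{4\mathbf K\mathbf E}{\pi^2},\qquad s_-=\frac{4\mathbf K[\mathbf E-(1-k^2)\mathbf K]}{\pi^2}.
$$
These values give the second identity in Eq. (14) and the first in Eq. (15).

### A.2 The alternating entropy sum

For $j\ge0$,
$$
(\ln2)W(\operatorname{sech}j\eta)=\ln(1+q^j)+\frac{2\eta jq^j}{1+q^j}.
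$$
Jacobi's product $k=4\sqrt q\prod_{m\ge1}\big[(1+q^{2m})/(1+q^{2m-1})\big]^4$ gives
$$
\frac{\ln2}2+\sum_{j\ge1}(-1)^j\ln(1+q^j)=\frac{\ln k+\eta}4 .
$$
Expanding the denominator and exchanging absolutely convergent sums gives
$$
2\eta\sum_{j\ge1}\frac{(-1)^jjq^j}{1+q^j}=2\eta\sum_{l\ge1}\frac{(-1)^lq^l}{(1+q^l)^2}=\frac\eta4(s_+-s_--1).
$$
Adding the last two identities proves the second equality in Eq. (15).

### A.3 The boundary integral

The product formula
$$
\operatorname{sn}u=\frac{2q^{1/4}}{\sqrt k}\sin\vartheta\prod_{m\ge1}\frac{1-2q^{2m}\cos2\vartheta+q^{4m}}{1-2q^{2m-1}\cos2\vartheta+q^{4m-2}}
$$
gives the following Fourier series, convergent in $L^2$ over one period:
$$
\ln|\operatorname{sn}(\mathbf K't)|=-\frac{\eta+\ln k}2-\sum_{m\ge1}\frac{\tanh m\eta}m\cos(2m\eta t).
$$
The periodization of $\beta$ is bounded, so we may integrate term by term. Since $\int\beta(t)\cos(\xi t)\,dt=\xi/\sinh\xi$,
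$$
\int_{\mathbb R}\beta(t)\ln|\operatorname{sn}(\mathbf K't)|\,dt=-\frac{\eta+\ln k}2-\eta\sum_{m\ge1}\operatorname{sech}^2m\eta .
$$
This is Eq. (16). ∎
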